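\documentclass[preprint,amsmath,amssymb]{revtex4}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eop}{\hfill$\square$\par\medskip}

\begin{document}

\title{Phase Lyapunov exponent and noise-induced phase synchronization\\
in hyperbolic chaotic oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We treat limit cycles and uniformly hyperbolic chaotic oscillators under
weak common white noise within one theory. For every hyperbolic attractor
we derive, to first order in the noise intensity $D$, the Lyapunov
exponent that vanishes without noise. Exponents and averages are taken
over times between a power of $1/D$ and $e^{c/D}$. The coefficient is a
difference of two mean squares. For a limit cycle it reduces to the
non-positive value of Teramae and Tanaka, whereas on every chaotic
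attractor of this class suitable noise fields give it either sign. We also
find the limiting distribution of the phase difference for oscillators
within $O(\sqrt D)$ of one with a smooth, uniformly rotating phase, and
prove that mixing attractors are not synchronized as $D\to0$. Examples in
four dimensions with isotropic additive noise combine arbitrarily sharp
phase synchronization with a positive phase exponent.
\end{abstract}

\maketitle

Rhythms that do not interact can still fall into step when they feel the
same fluctuations, as is seen in neurons \cite{mainen} and in separated
animal populations \cite{grenfell}. For limit cycles, Teramae and Tanaka
\cite{tt} explained why the effect is so widespread. Phase reduction shows
that weak noise shifts the zero Lyapunov exponent by minus the mean square
slope of the phase sensitivity, so that its sign does not depend on the
oscillator (see also \cite{goldobin}, and \cite{baxendale} for a proof for
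the Hopf normal form). Nakao, Arai and Kawamura \cite{nakao} then obtained
the whole distribution of the phase difference.

Much less is known about chaotic oscillators. Zhou and Kurths \cite{zhou}
observed numerically that common noise can synchronize their phases, and
phase models that replace the chaotic fluctuations by independent noise
have been proposed \cite{kurebayashi}. A usual indicator of phase
synchronization of chaos is that a zero exponent turns negative
\cite{rosenblum}. Teramae and Tanaka asked for a theory that covers
periodic and chaotic oscillators together. Their calculation does not
carry over: a chaotic phase obeys no closed equation, and its sensitivity,
which they need to differentiate twice, is in general only H\"older
continuous.

In this study we give such a theory for uniformly hyperbolic attractors, a
class that contains the linearly stable limit cycles and a number of
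physical chaotic oscillators \cite{kuznetsov}. Theorem~\ref{th:exp} gives
the phase exponent in any dimension and for any smooth noise fields,
however degenerate. Theorem~\ref{th:pair} gives the joint statistics of
two oscillators when the attractor is mixing or has a smooth, uniformly
rotating phase. In the second case the density of the phase difference is
always largest at zero. The sign of the exponent, in contrast, is
universal only for limit cycles, and for chaos it does not decide whether
the phases synchronize (Theorem~\ref{th:sign}).

An oscillator driven by white noise of intensity $D$ is described by the
Stratonovich equation
\begin{equation}
 dX=F(X)\,dt+\sqrt{2D}\sum_k\sigma_k(X)\circ dW_k ,
 \label{eq:model}
\end{equation}
where $F$ and the finitely many $\sigma_k$ are $C^\infty$ vector fields on
a Euclidean space or a Riemannian manifold. Constant $\sigma_k$ give
additive noise. We write $S_t$ for the flow of $F$, $\Phi_t$ for the
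stochastic flow, $f_*$ for the derivative of a map $f$, and $Fg$ for the
derivative of a function $g$ along $F$. We assume that $S_t$ has a
\emph{hyperbolic attractor} $\Lambda$. This is a compact, transitive,
attracting set without equilibria, over which the tangent space splits
invariantly as $E^u\oplus\R F\oplus E^s$, with $E^u$ uniformly expanded
and $E^s$ uniformly contracted. It is a limit cycle if $u=\dim E^u$ is
zero, and chaotic otherwise. Averages over its Sinai--Ruelle--Bowen (SRB)
measure $\mu$, which is ergodic and has full support \cite{br}, are
denoted by $\av{\cdot}$. Only a neighborhood of $\Lambda$ will matter, so
fields and functions are cut off outside a compact set.

Two responses to the noise enter the result. Decompose
\begin{equation}
 \sigma_k=\sigma_k^u+z_kF+\sigma_k^s\qquad\text{on }\Lambda .
\end{equation}
The coefficient $z_k$ is the phase sensitivity in units of time
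\cite{tonjes}. Although it is only H\"older continuous, it has a
continuous derivative $\dot z_k$ along orbits, namely the $F$-component of
the Lie bracket $[F,\sigma_k]$. The second response is the unstable
divergence \cite{ruelle08,ni}, the continuous function $\gamma_k$ on
$\Lambda$ for which
\begin{equation}
 \av{\sigma_k^u g}=-\av{\gamma_k g}\qquad\text{for all smooth }g .
 \label{eq:gamma}
\end{equation}
It is constructed below. Let $\Sigma_1\ge\Sigma_2\ge\cdots$ be the
singular values of $\Phi_{T*}$ at the initial point. We call
$\lambda(T)=T^{-1}\log\Sigma_{u+1}$ the \emph{phase exponent}; without
noise it tends to zero. Gaussian noise may eventually carry the orbit out
of the basin, so the attractor alone need not determine the limit
$T\to\infty$ at fixed $D$. We therefore let
\begin{equation}
 D\to0,\qquad D^{-K}\le T\le e^{c_0/D},
 \label{eq:limit}
\end{equation}
where $K,c_0>0$ depend only on the system. Initial points are independent
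of the noise, and have a fixed density carried by a sufficiently small
neighborhood of $\Lambda$.

\begin{theorem}\label{th:exp}
For every hyperbolic attractor, $\lambda(T)/D$ converges in probability,
in the limit (\ref{eq:limit}), to
\begin{equation}
 \kappa=\sum_k\left\{\av{\gamma_k^2}-\av{(\gamma_k+\dot z_k)^2}\right\}.
 \label{eq:kappa}
\end{equation}
\end{theorem}

For a limit cycle of frequency $\omega$ we have $\gamma_k=0$, and
$\dot z_k$ is the slope $Z_k'$ of the usual sensitivity $Z_k=\omega z_k$.
Then $\kappa=-\sum_k\av{Z_k'^2}$, as in \cite{tt}.

We prepare the proof by four lemmas. For later use they allow the drift
$F+\sqrt D\,G$ in Eq.~(\ref{eq:model}), with a fixed smooth field $G$. We
put $g_r=g\circ S_r$, and use the following classical facts
\cite{br,hps,viana}.

(F1) A neighborhood of $\Lambda$ is attracted exponentially and is
foliated by local strong stable manifolds $W^s$, whose tangent spaces
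extend $E^s$ continuously. These and the local unstable manifolds
$W^u\subset\Lambda$ are uniformly smooth. Moving them with the flow for a
short time gives $W^{cs}$ and $W^{cu}$. Derivatives of $S_t$ of each order
decay exponentially along $W^s$, and so are bounded along $W^{cs}$. The
conditional measures of $\mu$ on $W^u$ have positive, uniformly smooth
densities that vary continuously with the leaf. Their products with $dt$
are the conditional measures on $W^{cu}$.

(F2) The holonomy along $W^s$ between two smooth transversals is
absolutely continuous. It sends a volume element $\xi$, viewed as a
tangent $(u+1)$-vector, to the volume element $\xi'$ for which
$|S_{t*}\xi|/|S_{t*}\xi'|\to1$ as $t\to\infty$.

(F3) For continuous $g$, the average $R^{-1}\int_0^Rg_r\,dr$ tends to
$\av g$ almost everywhere in the basin. If the flow on $\Lambda$ is
topologically mixing, then $\int pg_r\,dx\to\av g\int p\,dx$ for every
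integrable $p$ supported in the basin.

(F4) For a topologically mixing hyperbolic attractor of a diffeomorphism
$f$, with SRB measure $\mu_0$, we have
$|\int p\,(g\circ f^n)\,dx|\le Ce^{-cn}\|p\|_{C^1}\|g\|_{C^1}$ whenever
$\int g\,d\mu_0=0$ and $p$ is supported near the attractor. The same bound
holds with $d\mu_0$ in place of $dx$.

Two constructions keep us within the class of hyperbolic attractors.
First, the flow acts on the bundle of $u$-planes, and on the bundle of
flags $E\subset E'$ of dimensions $u$ and $u+1$. These contain the
invariant copies
\[
 \hat\Lambda=\{(x,E^u)\},\qquad
 \tilde\Lambda=\{(x,E^u,E^u\oplus\R F)\}
\]
of $\Lambda$. Since each summand of the splitting dominates the next, the
fibers are uniformly contracted along these copies. Each is therefore a
hyperbolic attractor with the same $u$. Its strong stable manifolds are
locally the preimages of the $W^s$, and its SRB measure is the lift of
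$\mu$. Lifted fields and flows keep their names. Second, we may embed the
phase space in some $\R^N$, extend the fields to the normal bundle by a
metric connection, and add a linear contraction of the normal fibers to
$F$. The lemmas may thus be proved in $\R^N$.

Divide time into steps so long that, along $\hat\Lambda$, one step expands
$E^u$ and contracts the fibers by factors of at least $3$. We take the
step as the unit of time. Fix a small neighborhood $\hat U$ of
$\hat\Lambda$ whose closure is mapped into $\hat U$ by $S_1$. Call a step
good if, throughout it, the stochastic flow started at its beginning is
within $\delta_0$ of $S_t$ in $C^6$. For small $\delta_0$, a good step
preserves $\hat U$ and has expansion and contraction factors of at least
$2$ there.

A step is bad with probability $O(e^{-c/D})$. Indeed, at a fixed initial
point the derivatives of $\Phi_t$ up to order $7$ solve an equation with
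smooth coefficients and have bounded moments \cite{kunita}. By the
exponential martingale inequality and Gronwall's lemma, their largest
deviation from those of $S_t$ during a step exceeds a given amount with
probability $O(e^{-c/D})$. Integrating the $(N+1)$th power of the
deviation over the initial point and applying Sobolev's inequality gives
the claim. We replace the stochastic flow by $S_t$ during bad steps. For
small $c_0$ this changes nothing on $[0,T]$, with probability tending to
one. Lemmas~\ref{le:disc}--\ref{le:avg} refer to the modified flow.

We first draw the initial point from a disc. Embed the ball $|b|\le2$ of
$\R^u$ smoothly, with its points and tangent planes in $\hat U$. Give $b$
the density proportional to $\exp\{-1/(1-|b|^2)\}$ on $|b|<1$. For $u=0$
the disc is a point. Let $M_t$ be its image at time $t$, $\Pi_t$ the
orthogonal projector on the tangent plane of $M_t$, and $\rho_t$ the
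density of $X_t$ on $M_t$ given the noise. A function $w$ of $b$ can be
read as a function on $M_t$, and we write $\nabla_tw\in\R^N$ for its
gradient there. For weights $w$ that may also depend on the entire noise
and on other variables independent of $b$, put
\[
 \|w\|_{(t)}=\sum_{j=0}^3\|\nabla_t^jw\|_2 ,
\]
where $\|\cdot\|_2$ is the root mean square over all the randomness.
Constants $C$ may depend on the disc and on fixed test functions, but not
on $D$, $t$ or $r$. Exponential rates depend only on the system.

\begin{lemma}\label{le:disc}
For every noise path, $|\nabla_t^j\Pi_t|\le C$ for $j\le4$. For
$1\le j\le3$ and $t'\le t$,
\begin{equation}
 |\nabla_t^jA(X_{t'})|\le C2^{-(t-t')}\|A\|_{C^3},
 \label{eq:past}
\end{equation}
and each moment of $\nabla_t^j\log\rho_t$ with respect to $b$ is bounded
uniformly in $t$ and in the noise.
\end{lemma}

\emph{Proof.} Let $f_n$ be the map of the $n$th step. The chain rule gives
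$\nabla_{n+1}=L_n\nabla_n$, where $\|L_n\|\le1/2$ and $L_n$ is a function
of $(X_n,\Pi_n)$ bounded in $C^5$. Also $\nabla_nX_n=\Pi_n$. Hence, if
$\nabla_n^i\Pi_n$ is bounded for $i<j$,
\begin{equation}
 |\nabla_{n+1}^jw|\le2^{-j}|\nabla_n^jw|+C\sum_{1\le i<j}|\nabla_n^iw| .
 \label{eq:rec}
\end{equation}
The projector $\Pi_{n+1}$ is also a function of $(X_n,\Pi_n)$ bounded in
$C^5$, and its derivative in $\Pi_n$ has norm at most one. So
Eq.~(\ref{eq:rec}) gives
$|\nabla_{n+1}^j\Pi_{n+1}|\le\frac12|\nabla_n^j\Pi_n|+C$, and the first
assertion follows by induction on $j$.

For fixed $w$, Eq.~(\ref{eq:rec}) is now a triangular recursion with
diagonal $1/2,1/4,1/8$. The derivatives of orders $1$ to $3$ at time $n$
are thus bounded pointwise by $C2^{-(n-l)}$ times the sum of those at time
$l\le n$. This proves Eq.~(\ref{eq:past}). Apply the same bound to each
term of
$\log\rho_n=\log\rho_0-\sum_{l<n}\log|\det(f_{l*}|_{TM_l})|$. The last
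assertion follows because the derivatives of $\log\rho_0$ have all
moments. Non-integer times involve one more map, with bounded derivatives
and a bounded inverse derivative. \eop

The derivatives of $g_r$ grow exponentially with $r$. The next lemma shows
that this growth disappears on averaging, and it takes the place of the
differentiability of the phase sensitivity.

\begin{lemma}\label{le:hol}
Let $g$ be smooth, and let $\Xi_\eta$ be a smooth family of
diffeomorphisms, with finitely many parameters and $\Xi_0={\rm id}$. On a
fixed ball about $\eta=0$, the function
$H(\eta)=\mathbb{E}\{w\,g_r(\Xi_\eta X_t)\}$ satisfies
$\|H\|_{C^3}\le C\|w\|_{(t)}$ for all $r,t\ge0$.
\end{lemma}

\emph{Proof.} Fix everything random except $b$. By expansion, $M_t$
extends a fixed intrinsic distance beyond the support of $\rho_t$. By
Lemma~\ref{le:disc} its local sheets are uniformly $C^5$, and they are
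uniformly transverse to $W^{cs}$. For $x\in M_t$ near the support and
small $\eta$, there is thus a unique point $\Theta_\eta x$ on the sheet of
$x$ with $\Xi_\eta\Theta_\eta x\in W^{cs}(x)$, and a unique small
$\tau_\eta$ with $S_{\tau_\eta}\Xi_\eta\Theta_\eta x\in W^s(x)$. For fixed
$x$ only one leaf $W^{cs}(x)$ is involved, so both are uniformly $C^4$ in
$\eta$ by the implicit function theorem. Sliding in the opposite direction
shows that $\Theta_\eta$ is injective and that its image contains the
support.

Let $\zeta_\eta$ be the image under $S_{\tau_\eta}\Xi_\eta$, with
$\tau_\eta$ held fixed, of the unit $u$-vector tangent to $M_t$ at
$\Theta_\eta x$. Let $\hat x_\eta$ be its base point together with its
plane. The growth rate
$\ell=\partial_r\log|S_{r*}(\zeta\wedge F)|_{r=0}$ is a smooth function of
point and plane near $\hat\Lambda$. Apply (F2) to the transversals swept
out by the flow from the sheet and from its image under $\Xi_\eta$. It
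shows that $\Theta_\eta$ has the Jacobian $j_\eta$ given by
\begin{equation}
 \log j_\eta(x)=\log\frac{|\zeta_0\wedge F|}{|\zeta_\eta\wedge F|}
 +\int_0^\infty\{\ell(S_r\hat x_0)-\ell(S_r\hat x_\eta)\}\,dr .
 \label{eq:jac}
\end{equation}
All the $\hat x_\eta$ lie on one strong stable manifold of the lifted
flow. By (F1), the integrand and its first three $\eta$-derivatives decay
exponentially. Hence $\log j_\eta$ is uniformly $C^3$ in $\eta$. Now
change variables:
\[
 \int_{M_t}w\rho_t\;g_r\circ\Xi_\eta\,dx
 =\int(w\rho_t)(\Theta_\eta x)\,j_\eta(x)\,
 g_r(\Xi_\eta\Theta_\eta x)\,dx .
\]
On the right, $\eta$-derivatives act on $g_r$ only along $W^{cs}(x)$,
where they are bounded. Derivatives up to order three are therefore at
most $C\sum_{i\le3}\int|\nabla_t^i(w\rho_t)|\,dx$. The expectation of this
is at most $C\|w\|_{(t)}$, by Lemma~\ref{le:disc} and the Schwarz
inequality. \eop

Let $Y_t$ be a second oscillator, driven by the same noise and started
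independently from another such disc. We write
$[A]=T^{-1}\int_0^TA(X_t,Y_t)\,dt$. Fix a compact neighborhood $V$ of
$\Lambda$ in the basin, large enough to contain the orbits with a margin,
and let
\[
 \beta(h)=\sup\Big\{\Big|\int ph\,dx\Big| :
 \|p\|_{C^1}\le1,\ {\rm supp}\,p\subset V\Big\}.
\]

\begin{lemma}\label{le:avg}
Let $g$ be smooth, and let $h$ be $g_r$ or $R^{-1}\int_0^Rg_r\,dr$. Let
$A(x,y)=a(x,y)\,\partial^\alpha h(x)$, where $|\alpha|\le2$ and the
$x$-derivatives of $a$ of orders $0$ to $3$ are bounded by one. Then
\begin{equation}
 \|[A]\|_2\le C\beta(h)^{1/(3N+6)}+C\|h\|_{C^5}/T .
 \label{eq:avg}
\end{equation}
The same holds with $x$ and $y$ exchanged.
\end{lemma}

\emph{Proof.} By Lemma~\ref{le:hol} for translations,
$H(\eta)=\mathbb{E}\{wh(X_t+\eta)\}$ has $C^3$ norm at most
$C\|w\|_{(t)}$. Smoothing $H$ at scale $\delta$ changes it by at most
$C\delta\|w\|_{(t)}$. The smoothed value has the form $\int ph\,dx$ with
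$\|p\|_{C^1}\le C\delta^{-N-1}\|w\|_{(t)}$. Taking $\delta$ of order
$\beta^{1/(N+2)}$ gives $|H|\le C\beta^{1/(N+2)}\|w\|_{(t)}$ on a smaller
ball. The interpolation inequality
\begin{equation}
 \|H\|_{C^2}\le C\|H\|_{C^0}^{1/3}\|H\|_{C^3}^{2/3}
 \label{eq:interp}
\end{equation}
then bounds $\partial^\alpha H(0)$. Absorbing $a$ into the weight, we
obtain $|\mathbb{E}\{wA(X_t,Y_t)\}|\le\delta_1\|w\|_{(t)}$, where
$\delta_1=C\beta^{1/(3N+6)}$.

Now choose the weight $w_t=\int_0^tA(X_{t'},Y_{t'})\,dt'$. By
Eq.~(\ref{eq:past}), $\|w_t\|_{(t)}\le\|w_t\|_2+B$ with
$B=C\|h\|_{C^5}$. Hence
$\frac{d}{dt}\|w_t\|_2^2\le2\delta_1(\|w_t\|_2+B)$. Whenever $\|w_t\|_2$
exceeds $B$, it grows at rate at most $2\delta_1$. Therefore
$\|w_T\|_2\le B+2\delta_1T$. \eop

Let $\mathcal L=F+\sqrt D\,G+D\Delta$, with $\Delta=\sum_k\sigma_k^2$, be
the generator. For two oscillators each field acts on both variables. For
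the unmodified flow, It\^o's formula gives
\begin{equation}
 \|[\mathcal Lh]\|_2\le C\|h\|_{C^1}/\sqrt T .
 \label{eq:ito}
\end{equation}
From now on, limits of random quantities are in probability and in the
regime (\ref{eq:limit}), so the two flows need not be distinguished.
Equation~(\ref{eq:ito}) shows that $[Fh]\to0$ for each fixed smooth $h$.
Consequently, composing a fixed observable with the deterministic flow, or
averaging it along that flow for a fixed time, changes its time average by
$o(1)$.

We shall also follow the flow for the time $R_D=K_1\log(1/D)$. Choose
$K_1$ so that the exponentially decaying bounds below are $O(D^2)$ at
$r=R_D$. Since $\|g_r\|_{C^5}$ grows at most exponentially, we can then
choose $K$ so that $\|g_r\|_{C^5}/\sqrt T=O(D^2)$ for $r\le R_D$ and each
smooth $g$.

\begin{lemma}\label{le:resp}
For smooth $g$ we have $[g]\to\av g$. If moreover $G=0$ and $g$ vanishes
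on $\Lambda$, then
\begin{equation}
 [g]/D\to\int_0^\infty\av{\Delta g_r}\,dr .
 \label{eq:resp}
\end{equation}
\end{lemma}

\emph{Proof.} Suppose $\av g=0$ and replace $g$ by
$h=R^{-1}\int_0^Rg_r\,dr$. By (F3), $\beta(h)\to0$ as $R\to\infty$, so
Lemma~\ref{le:avg} gives the first assertion. If $g$ vanishes on
$\Lambda$, then $|g_r|\le Ce^{-cr}$ on $V$, and Lemma~\ref{le:avg} gives
\[
 \|[\Delta g_r]\|_2\le Ce^{-c'r}+CD^2\qquad(r\le R_D).
\]
In particular $|\av{\Delta g_r}|\le Ce^{-c'r}$. For
$h=\int_0^{R_D}g_r\,dr$ we have $\mathcal Lh=g_{R_D}-g+D\Delta h$. By
Eq.~(\ref{eq:ito}), $[g]/D=\int_0^{R_D}[\Delta g_r]\,dr+o(1)$. The
integral up to a fixed $R$ converges by the first assertion, and the rest
has root mean square $O(e^{-c'R})+o(1)$. \eop

\emph{Proof of Theorem~\ref{th:exp}.} We apply the lemmas to the attractor
$\tilde\Lambda$ in the flag bundle. Its unstable space projects
isomorphically onto $E^u$. Near each $x\in\Lambda$ we can therefore choose
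a smooth field of initial flags that passes through $\tilde\Lambda$ at $x$
and lifts $E^u(x)$ to that unstable space. Small discs parallel to
$E^u(x)$ in a chart then lift to discs of the kind used above, and they
fill a neighborhood of $x$. It suffices to prove convergence in
probability on each disc. Fubini's theorem and absolute continuity extend
it to any fixed initial density.

Give the line $E'/E$ the norm ${\rm dist}(v,E)/{\rm dist}(F,E)$, which is
smooth near $\tilde\Lambda$. Let $\chi(f,\tilde x)$ be the logarithm of
the factor by which $f_*$ multiplies this norm at the flag $\tilde x$. It
is additive under composition. If all steps are good, then
\begin{equation}
 \chi(\Phi_T,\tilde x)
 =\log\frac{|\det(\Phi_{T*}|_{E'})|}{|\det(\Phi_{T*}|_E)|}+O(1)
 =\log\Sigma_{u+1}+O(1).
 \label{eq:sing}
\end{equation}
To see the second equality, choose the step and $\delta_0$ so that good
steps also contract the flag fibers in a trapping neighborhood of
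$\tilde\Lambda$. Each determinant then changes by a bounded factor as the
initial flag ranges over a small fixed ball. The corresponding $u$- and
$(u+1)$-vectors span the exterior powers. So the determinants are
comparable to the norms of $\Phi_{T*}$ on those powers, which are
$\Sigma_1\cdots\Sigma_u$ and $\Sigma_1\cdots\Sigma_{u+1}$.

Let $e^{s\sigma}$ denote the flow of $\sigma$, and put
$g=\partial_t\chi(S_t,\cdot)|_{t=0}$ and
$v_k=\partial_s\chi(e^{s\sigma_k},\cdot)|_{s=0}$. The Stratonovich chain
rule, converted to It\^o form, reads
\[
 d\chi=\Big(g+D\sum_k\sigma_kv_k\Big)dt+\sqrt{2D}\sum_kv_k\,dW_k .
\]
The martingale part is $O(\sqrt{DT})=o(DT)$. Since $S_{t*}F=F$, the
function $g$ vanishes on $\tilde\Lambda$. Lemma~\ref{le:resp} now yields
\begin{equation}
 \lambda(T)/D\to\sum_k\Big\{\av{\sigma_kv_k}
 +\int_0^\infty\av{\sigma_k^2g_r}\,dr\Big\}.
 \label{eq:kubo}
\end{equation}

We evaluate one term and drop the index $k$. For small $s$ let
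\[
 Q(s)=\lim_{R\to\infty}\av{\chi(S_R\circ e^{s\sigma},\cdot)}
 =\int_0^s\av{v\circ e^{s'\sigma}}\,ds'
 +\int_0^\infty\av{g_r\circ e^{s\sigma}}\,dr .
\]
Apply Lemma~\ref{le:hol} with $w=1$ and $\Xi_s=e^{s\sigma}$, average over
$t$, and use the first part of Lemma~\ref{le:resp}. It follows that
$s\mapsto\av{g_r\circ e^{s\sigma}}$ is bounded in $C^3$, uniformly in $r$.
This function is exponentially small in $C^0$, hence also in $C^2$ by
Eq.~(\ref{eq:interp}). Thus $Q$ is $C^2$, and the term in braces in
Eq.~(\ref{eq:kubo}) is $Q''(0)$.

For $x\in\Lambda$ put $x_s=e^{s\sigma}x$, and define the number $m_s(x)$
by
\[
 e^{s\sigma}_*F(x)\in m_s(x)F(x_s)+e^{s\sigma}_*E^u(x)+E^s(x_s).
\]
The left side is $F(x_s)+s[F,\sigma]+O(s^2)$, and the subspaces vary
continuously. Hence $m_s=1+s\dot z+o(s)$ uniformly. Let $\zeta^u$ be the
unit $u$-vector of $E^u(x)$ and $\zeta=e^{s\sigma}_*\zeta^u$. Because the
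stable component decays,
\begin{equation}
 \exp\chi(S_R\circ e^{s\sigma},\tilde x)
 =\frac{|S_{R*}(\zeta\wedge e^{s\sigma}_*F(x))|}
 {|S_{R*}(\zeta\wedge F(x_s))|}\to m_s(x)
 \label{eq:m}
\end{equation}
uniformly. Therefore $Q(s)=\av{\log m_s}$.

The main step is to recognize $m_s$ as a ratio of two Jacobians. Return
the displaced point to the attractor in two ways:
\[
 \Omega^u_s(x)=W^u(x)\cap W^{cs}(x_s),\qquad
 \Omega^{cu}_s(x)=W^{cu}(x)\cap W^s(x_s).
\]
Both maps are homeomorphisms of $\Lambda$, inverted by sliding in the
opposite direction, and both move each point slightly within its own leaf.
Let $J^u_s$ and $J^{cu}_s$ be their Jacobians with respect to the
conditional measures on these leaves. Disintegration of $\mu$ gives, for
either map and any continuous $A$,
\begin{equation}
 \av{J_s\,A\circ\Omega_s}=\av A .
 \label{eq:change}
\end{equation}

The inverse of $\Omega^u_s$ is the map $\Theta_s$ of Lemma~\ref{le:hol},
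with $W^u(x)$ in place of $M_t$, and
$\partial_s\Theta_s|_{s=0}=-\sigma^u$. By Eq.~(\ref{eq:jac}) and (F1), its
Jacobian with respect to the conditional measure is continuous in $x$ and
uniformly $C^3$ in $s$. It thus equals $1-s\gamma+O(s^2)$ for a continuous
function $\gamma$. Hence $J^u_s=1+s\gamma+o(s)$ uniformly, and
differentiating Eq.~(\ref{eq:change}) shows that $\gamma$ satisfies
Eq.~(\ref{eq:gamma}).

At a given $x$, write $\Omega^{cu}_s(x)=S_\tau\Omega^u_s(x)$, and let
$\zeta'$ be the volume element to which $\Omega^u_s$ sends $\zeta^u$. The
holonomy along $W^s$ from the transversal swept out by
$e^{s\sigma}W^u(x)$ under the flow sends $\zeta\wedge F$ to
$S_{\tau*}(\zeta'\wedge F)$. By (F2) and Eq.~(\ref{eq:m}), the holonomy
from $e^{s\sigma}W^{cu}(x)$ sends $\zeta\wedge e^{s\sigma}_*F$ to $m_s$
times that element. So $\Omega^{cu}_s$ sends $\zeta^u\wedge F$ to
$m_sS_{\tau*}(\zeta'\wedge F)$. The conditional measure on $W^{cu}$ is the
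product of that on $W^u$ with $dt$, and we conclude that
\begin{equation}
 J^{cu}_s=m_sJ^u_s=1+s(\gamma+\dot z)+o(s).
\end{equation}

Both Jacobians have mean one by Eq.~(\ref{eq:change}). Hence
$\av{\log J_s}=\av{\log J_s-(J_s-1)}=-\frac12\av{(J_s-1)^2}+o(s^2)$, in
which only the first-order expansions are needed. We finally obtain
\[
 Q(s)=\av{\log J^{cu}_s}-\av{\log J^u_s}
 =\frac{s^2}2\left\{\av{\gamma^2}-\av{(\gamma+\dot z)^2}\right\}+o(s^2),
\]
which proves Eq.~(\ref{eq:kappa}). \eop

We next ask whether two oscillators actually keep in step. Call $\Lambda$
\emph{coherent} if a smooth phase $\phi\in\R/2\pi\mathbb{Z}$ near $\Lambda$
satisfies $F\phi=\omega$ for a constant $\omega>0$, and the period map is
topologically mixing on $\Lambda\cap\{\phi=0\}$. Limit cycles are
coherent. A hyperbolic attractor that is not mixing always carries a
continuous, uniformly rotating phase \cite{bowen}; its smoothness is our
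additional assumption. Exact coherence is exceptional for chaos, so we use
the drift $F+\sqrt D\,G$. This lets chaotic phase diffusion compete with
the noise.

For a coherent attractor,
$\mu=(2\pi)^{-1}\int\mu_\vartheta\,d\vartheta$, where $\mu_\vartheta$ is
the SRB measure of the period map on the section $\phi=\vartheta$. Put
$\bar g(\vartheta)=\int g\,d\mu_\vartheta$ and
$g^\circ=g-\bar g\circ\phi$. Both are smooth if $g$ is, since the flow
transports the $\mu_\vartheta$. With the sensitivities $Z_k=\sigma_k\phi$
and the frequency modulation $\nu=G\phi$, define
\begin{eqnarray}
 \Gamma(\psi)&=&\frac1{4\pi}\sum_k\int_0^{2\pi}
 \{\bar Z_k(\vartheta+\psi)-\bar Z_k(\vartheta)\}^2d\vartheta,\\
 \Gamma_0&=&\sum_k\av{(Z_k^\circ)^2}
 +\int_0^\infty\av{\nu^\circ\nu^\circ_r}\,dr .
\end{eqnarray}
The last integral converges by (F4). It is non-negative, being the limit
of $\av{(\int_0^R\nu^\circ_r\,dr)^2}/2R$.

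\begin{theorem}\label{th:pair}
Let $X_t$ and $Y_t$ obey Eq.~(\ref{eq:model}) with drift $F+\sqrt D\,G$,
the same noise and independent initial points. The following hold weakly,
in probability, in the limit (\ref{eq:limit}).

(a) If $\Lambda$ is topologically mixing, the empirical distribution of
$(X_t,Y_t)$ over $[0,T]$ tends to $\mu\otimes\mu$.

(b) If $\Lambda$ is coherent and $\Gamma_0>0$, the empirical distribution
of $\psi=\phi(X_t)-\phi(Y_t)$ tends to the probability density
\begin{equation}
 P(\psi)=\frac{\rm const}{\Gamma_0+\Gamma(\psi)} .
 \label{eq:P}
\end{equation}
If $\Lambda$ is coherent and $\Gamma_0=0$, it concentrates on the zeros of
$\Gamma$. It then tends to the point mass at $\psi=0$, unless the
$\bar Z_k$ have a common period smaller than $2\pi$.
\end{theorem}

\emph{Proof.} Consider a product $g(x)a(y)$ of smooth functions. Assume
$\av g=0$ in case (a), and $\bar g=0$ in case (b). We may replace the
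product by $g_r(x)a_r(y)$ for any fixed $r$. The factor $a_r(y)$ is
bounded and independent of $x$, so Lemma~\ref{le:avg} applies with a
constant independent of $r$. In case (a), $\beta(g_r)\to0$ by (F3) and the
compactness in $L^1$ of the set of test densities. In case (b), (F4)
applied on each section gives
\begin{equation}
 \beta(g_r)\le Ce^{-cr}\qquad\text{if }\bar g=0 .
 \label{eq:decay}
\end{equation}
In both cases the time average of the product tends to zero, and the same
holds with $x$ and $y$ exchanged. Sums of products are dense in the
continuous functions, so (a) follows.

In case (b), it follows that each factor of a product may be replaced by
its section average. Among functions of the two phases, the Fourier modes
that are not functions of $\psi$ alone are derivatives along the flow, so
their time averages vanish in the limit. For every continuous $A$ we
therefore have
\begin{equation}
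 [A]-[A^\sharp(\psi)]\to0,\qquad
 A^\sharp(\psi)=\frac1{2\pi}\int_0^{2\pi}d\vartheta
 \int A\,d(\mu_{\vartheta+\psi}\otimes\mu_\vartheta).
 \label{eq:sharp}
\end{equation}

Write $\delta g=g(x)-g(y)$, and note that $(\delta g)^\sharp=0$. Take a
periodic function $q$ with $\omega q'=\av\nu-\bar\nu$, and put
$h=q\circ\phi+\int_0^{R_D}\nu^\circ_r\,dr$. Then
$Fh=\av\nu-\nu+\nu^\circ_{R_D}$. For a smooth periodic $f(\psi)$,
\begin{eqnarray}
 D^{-1}\mathcal L(f+\sqrt D\,f'\delta h)
 &=&f''\Big\{\sum_k(\delta Z_k)^2+\delta\nu\,\delta h\Big\}
 +f'\,\delta(\Delta\phi+Gh)\nonumber\\
 &&+D^{-1/2}f'\,\delta\nu^\circ_{R_D}+\sqrt D\,\Delta(f'\delta h).
 \label{eq:corr}
\end{eqnarray}
The time average of the left side tends to zero by Eq.~(\ref{eq:ito}). So
do those of the last two terms, by Lemma~\ref{le:avg} and
Eq.~(\ref{eq:decay}). The same estimates let us replace $R_D$ by a fixed
$R$ in the remaining terms, with an error $O(e^{-c'R})+o(1)$.

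We can now apply Eq.~(\ref{eq:sharp}). The term with $f'$ drops out, and
\[
 \sum_k\{(\delta Z_k)^2\}^\sharp=2\sum_k\av{(Z_k^\circ)^2}+2\Gamma(\psi).
\]
In $(\delta\nu\,\delta h)^\sharp$, the section averages contribute the
mean of
$-\frac\omega2\partial_\vartheta\{q(\vartheta+\psi)-q(\vartheta)\}^2$,
which is zero. The cross terms vanish, and the fluctuating parts
contribute $2\int_0^R\av{\nu^\circ\nu^\circ_r}\,dr$. Letting $R\to\infty$
gives
\[
 [(\Gamma_0+\Gamma)f'']\to0 .
\]
Every sequence in the regime (\ref{eq:limit}) has a subsequence along
which this holds almost surely for all Fourier modes $f$. Any limit point
$P$ of the empirical distributions then makes $(\Gamma_0+\Gamma)P$ a
constant multiple of Lebesgue measure. For $\Gamma_0>0$ this is
Eq.~(\ref{eq:P}). For $\Gamma_0=0$ the constant must vanish, because
$\Gamma(\psi)=O(\psi^2)$ and $P$ has finite mass. \eop

Equation~(\ref{eq:P}) has the form found in \cite{nakao} for limit cycles
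with oscillator-specific noise. Here that noise is supplied by the chaos
itself, through the amplitude dependence of the sensitivity and of the
frequency. Since $\Gamma\ge\Gamma(0)=0$, no phase difference is more
likely than zero. One might then expect the phase exponent to be
non-positive as well. This is false.

\begin{theorem}\label{th:sign}
(a) On every chaotic hyperbolic attractor, some single noise field
$\sigma$ gives $\kappa<0$ and another gives $\kappa>0$. Limit cycles are
thus the only hyperbolic attractors with $\kappa\le0$ for all noise
fields.

(b) For every real $\kappa_*$ and all small $\epsilon>0$ there is a
coherent chaotic attractor in $\R^4$, within $O(\epsilon)$ of a unit
circle, with the following property. Under isotropic additive noise, with
$G=0$, it has $\kappa=\kappa_*+O(\epsilon)$, and the limiting probability
of $|\psi|>\delta$ is at most $C\epsilon/\delta$.
\end{theorem}

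\emph{Proof.} (a) For a smooth function $a$, the field $aF$ gives
$\kappa=-\av{(Fa)^2}$, which is negative for suitable $a$. Multiplying a
field $\sigma$ by $a$ changes its unstable divergence to
$a\gamma+\sigma^ua$. Since $u\ge1$, some field therefore has
$\av{\gamma^2}>0$. Adding $aF$ to that field leaves $\gamma$ unchanged and
gives
\[
 \kappa=\av{\gamma^2}-\av{(\gamma+\dot z+Fa)^2}.
\]
A function orthogonal in $L^2(\mu)$ to all $Fa$ is invariant, hence
constant by ergodicity. So the $Fa$ are dense among the functions of mean
zero. Since $\av{\gamma+\dot z}=0$, the second term can be made
arbitrarily small.

(b) Take an orientation-preserving planar map with a Plykin attractor
\cite{plykin}, which is hyperbolic and mixing. By an isotopy to the
identity it is, near the attractor, the period map of a $2\pi$-periodic
vector field. Append the equation $\dot\xi_3=-\xi_3$. This gives a system
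$\dot\xi=f(\xi,\phi)$, $\dot\phi=1$ with $\xi\in\R^3$, which has a
coherent attractor with $u=1$.

Let $P^u$ be the projection on $E^u$ along $\R F\oplus E^s$. On the
$\xi$-space, the matrix $\av{P^u}$ has trace one and annihilates the third
basis vector. It is therefore not scalar, and some vector $v$ is not an
eigenvector of it. Choose a linear form $l$ with $l(v)=1$ and
$l(\av{P^u}v)=(1+\kappa_*)/2$. After a linear change of $\xi$, we may
assume that $v$ is the first basis vector and $l=\xi_1$. Embed the system
by
\[
 X=(\varrho\cos\phi,\ \varrho\sin\phi,\ \epsilon\xi_2,\ \epsilon\xi_3),
 \qquad\varrho=1+\epsilon\xi_1,
\]
and let the $\sigma_k$ be the four coordinate unit vectors. In terms of
the radial and angular unit vectors, the sensitivities form the vectors
\[
 z=e_\phi/\varrho,\qquad
 \dot z=-e_\varrho/\varrho-e_\phi\,\dot\varrho/\varrho^2 .
\]
Here $\dot z$ is smooth, and $e_\varrho,e_\phi$ are constant along $E^u$.
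Equations~(\ref{eq:kappa}) and (\ref{eq:gamma}) give
\[
 \kappa=-\av{|\dot z|^2}
 -2\av{P^ue_\varrho\cdot\nabla\varrho^{-1}}
 -2\av{P^ue_\phi\cdot\nabla(\dot\varrho/\varrho^2)} .
\]
The first term is $-1+O(\epsilon)$, and the second is
$1+\kappa_*+O(\epsilon)$. The vector $F-\varrho e_\phi$ is $O(\epsilon)$
and tangent to the section, so $P^ue_\phi=O(\epsilon)$. The gradient of
$\dot\varrho/\varrho^2$ is bounded, so the third term is $O(\epsilon)$.

Finally, $Z=z$ gives $\Gamma_0=O(\epsilon^2)$. The vector $\bar Z$ is
$e_\phi$ times a factor $1+O(\epsilon)$ and has a bounded derivative.
Hence $\Gamma(\psi)$ lies between two fixed positive multiples of $\psi^2$
for $|\psi|\le\pi$. If $\Gamma_0=0$, the limiting distribution is the
point mass at zero. Otherwise the integral of $1/(\Gamma_0+\Gamma)$ is at
least $c/\epsilon$ over the whole circle and at most $C/\delta$ over
$|\psi|>\delta$. \eop

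For $\kappa_*>0$, arbitrarily weak additive noise thus creates a second
positive exponent while holding the phases together as tightly as we wish.
Conversely, on every mixing hyperbolic attractor some noise field makes
the phase exponent negative, and by Theorem~\ref{th:pair}(a) the two
oscillators still become independent as $D\to0$. A negative phase exponent
is neither necessary nor sufficient for synchronization in this
statistical sense. Two conditions do restore the familiar sign. By the
Schwarz inequality, $\kappa<0$ if
$\sum_k\av{\dot z_k^2}>4\sum_k\av{\gamma_k^2}$. And if the $Z_k$ of a
coherent attractor depend only on the phase, Eq.~(\ref{eq:gamma}) gives
$\av{\gamma_k\dot z_k}=0$, so the formula of \cite{tt} holds unchanged.

We now relate these results to two lines of earlier work. The first
concerns central exponents under deterministic perturbations. Shub and
Wilkinson, Ruelle, and Baraviera and Bonatti showed that a perturbation
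can transfer expansion from the unstable to the central direction
\cite{shub}, which is also the mechanism behind $\kappa>0$. Dolgopyat
\cite{dolgopyat} obtained a second-order expansion near the geodesic flow
on a surface of constant negative curvature. Saghin,
Valenzuela-Henr\'iquez and V\'asquez \cite{saghin} gave second-derivative
formulas for measure-preserving families with differentiable splittings.
De Simoi, Liverani, Poquet and Volk \cite{desimoi} found fast--slow maps
in which a sink of the averaged dynamics has a positive central exponent,
a precedent for Theorem~\ref{th:sign}(b). Equation~(\ref{eq:kappa})
concerns white noise, and it needs no invariant volume, no smoothness of
the splitting and no mixing.

The second line concerns statistical stability. The convergence of noisy
averages to $\mu$ goes back to Kifer \cite{kifer}. Our use of measures on
unstable discs follows Dolgopyat \cite{dolgopyat}. Lemma~\ref{le:hol} is
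close to the anisotropic estimates of Gou\"ezel and Liverani \cite{gl},
and its proof uses the smoothness of holonomy Jacobians along leaves, an
observation of de la Llave, Marco and Moriy\'on \cite{llave}.
Equation~(\ref{eq:corr}) is the perturbed test function method \cite{psv}.
The step that makes the exponent explicit is the identity
$m_s=J^{cu}_s/J^u_s$. It turns the response integral (\ref{eq:kubo}) into
an equal-time average over the noiseless attractor, where unstable
divergences can be computed along a single orbit \cite{ni}.

In conclusion, the weak-noise phase exponent of periodic and uniformly
hyperbolic chaotic oscillators is given by the single formula
(\ref{eq:kappa}), over the time windows (\ref{eq:limit}). The preference
of common noise for equal phases extends from limit cycles to nearly
coherent chaos, but the universal sign of the exponent does not. Our
proofs do not cover attractors that fail to be uniformly hyperbolic, such
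as those of R\"ossler and Lorenz. For them $\gamma_k$ need not be a
square-integrable function, and we do not know whether the phase exponent
is still proportional to $D$.

\begin{thebibliography}{99}
\bibitem{mainen}
Z. F. Mainen and T. J. Sejnowski, Science {\bf 268}, 1503 (1995).

\bibitem{grenfell}
B. T. Grenfell et al., Nature {\bf 394}, 674 (1998).

\bibitem{tt}
J. Teramae and D. Tanaka, Phys. Rev. Lett. {\bf 93}, 204103 (2004).

\bibitem{goldobin}
D. S. Goldobin and A. S. Pikovsky, Physica A {\bf 351}, 126 (2005).

\bibitem{baxendale}
P. H. Baxendale, arXiv:2312.03962.

\bibitem{nakao}
H. Nakao, K. Arai and Y. Kawamura,
Phys. Rev. Lett. {\bf 98}, 184101 (2007).

\bibitem{zhou}
C. Zhou and J. Kurths, Phys. Rev. Lett. {\bf 88}, 230602 (2002).

\bibitem{kurebayashi}
W. Kurebayashi, K. Fujiwara, H. Nakao and T. Ikeguchi,
{\em A theory on noise-induced synchronization of chaotic oscillators},
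in Proceedings of NOLTA 2012.

\bibitem{rosenblum}
M. G. Rosenblum, A. S. Pikovsky and J. Kurths,
Phys. Rev. Lett. {\bf 76}, 1804 (1996).

\bibitem{kuznetsov}
S. P. Kuznetsov, {\em Hyperbolic Chaos: A Physicist's View}
(Springer, Berlin, 2012).

\bibitem{br}
R. Bowen and D. Ruelle, Invent. Math. {\bf 29}, 181 (1975).

\bibitem{tonjes}
R. T\"onjes and H. Kori, Chaos {\bf 32}, 043124 (2022).

\bibitem{ruelle08}
D. Ruelle, Ergodic Theory Dynam. Systems {\bf 28}, 613 (2008).

\bibitem{ni}
A. Ni and Y. Tong, arXiv:2312.12171.

\bibitem{hps}
M. W. Hirsch, C. C. Pugh and M. Shub, {\em Invariant Manifolds}
(Springer, Berlin, 1977);
L. Barreira and Ya. Pesin, {\em Nonuniform Hyperbolicity}
(Cambridge University Press, Cambridge, 2007).

\bibitem{viana}
M. Viana, {\em Stochastic Dynamics of Deterministic Systems}
(IMPA, Rio de Janeiro, 1997).

\bibitem{kunita}
H. Kunita, {\em Stochastic Flows and Stochastic Differential Equations}
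(Cambridge University Press, Cambridge, 1990).

\bibitem{bowen}
R. Bowen, Amer. J. Math. {\bf 94}, 1 (1972).

\bibitem{plykin}
R. V. Plykin, Math. USSR Sb. {\bf 23}, 233 (1974).

\bibitem{shub}
M. Shub and A. Wilkinson, Invent. Math. {\bf 139}, 495 (2000);
D. Ruelle, Israel J. Math. {\bf 134}, 345 (2003);
A. Baraviera and C. Bonatti,
Ergodic Theory Dynam. Systems {\bf 23}, 1655 (2003).

\bibitem{dolgopyat}
D. Dolgopyat, Invent. Math. {\bf 155}, 389 (2004).

\bibitem{saghin}
R. Saghin, P. Valenzuela-Henr\'iquez and C. H. V\'asquez,
arXiv:2002.08459.

\bibitem{desimoi}
J. De Simoi, C. Liverani, C. Poquet and D. Volk, arXiv:1607.04319.

\bibitem{kifer}
Yu. Kifer, {\em Random Perturbations of Dynamical Systems}
(Birkh\"auser, Boston, 1988).

\bibitem{gl}
S. Gou\"ezel and C. Liverani,
Ergodic Theory Dynam. Systems {\bf 26}, 189 (2006).

\bibitem{llave}
R. de la Llave, J. M. Marco and R. Moriy\'on,
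Ann. of Math. {\bf 123}, 537 (1986).

\bibitem{psv}
G. C. Papanicolaou, D. Stroock and S. R. S. Varadhan,
in {\em Papers from the Duke Turbulence Conference}
(Duke University, Durham, 1977).

\end{thebibliography}
\end{document}
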